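\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\F{{\mathcal F}}
\def\A{{\mathcal A}}

\title{S-shaped Utility Maximization with Partial Information and No Short Selling: Exit at Record Lows and a Second Critical Wealth Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study utility maximization with one risky asset, no short selling and an unobservable constant drift. The prior allows both signs of the risk premium and satisfies a tail condition, but is otherwise arbitrary. For every concave utility with sublinear power growth, and initial wealth below satiation, the optimal strategy is unique and, at almost all times, holds the risky asset exactly when discounted wealth is above its running minimum. We deduce a necessary and sufficient condition for a non-concave utility to admit an optimal strategy. For S-shaped utility with a VaR constraint set below the reference point, there are two critical wealth levels. The problem is infeasible up to and including the first, is feasible but has no optimal strategy strictly between the two, and has a unique optimal strategy from the second on. A fair lottery at maturity restores existence in the middle range without changing the value.
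\end{abstract}

\section{Introduction}

Prospect theory (Kahneman and Tversky, 1979) leads to portfolio problems with S-shaped utility. The standard tool for them is the concavification principle of Carpenter (2000): one maximizes the concave envelope of the utility and checks that optimal terminal wealth avoids the set where the two functions differ. Several authors have examined its scope. For example, Reichlin (2013) treats a fixed pricing measure; Bichuch and Sturm (2014) prove the principle in incomplete markets when the dual optimizer has no atoms, and show that it can fail otherwise; Dai et al.\ (2022) show that it fails under portfolio bounds.

Basak and Shapiro (2001) add a value at risk (VaR) constraint to utility maximization. Dong and Zheng (2020) combine it with S-shaped utility and cone constraints, such as no short selling, when the market coefficients are known. Zhu, Davey and Zheng (2025) drop the trading constraints and let the drift be unobservable with a two-point prior. They find one critical wealth level, below which the problem is infeasible and from which it has a unique solution. They ask what can be done for a general prior.

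Without trading constraints, a general prior can be handled by the change of measure of Karatzas and Zhao (2001), as Borgonovo et al.\ (2026) do for option-like payoffs. The real difficulty arises when learning and trading constraints are both present. The dual problem (Cvitani\'c and Karatzas, 1992) is then a control problem whose solution depends on the utility. Sass (2007) obtains explicit strategies for logarithmic utility, and Zhu and Zheng (2022) compute bounds on the value for general utility. To our knowledge, neither the form of the optimal strategy for general utility nor its existence for non-concave utility has been determined, even with one asset and a two-point prior.

In this paper we answer both questions for one risky asset that cannot be sold short. The prior must allow both signs of the risk premium and satisfy a tail condition matched to the growth of the utility (Assumption \ref{ass}). Initial wealth is below the satiation level, if there is one. We prove three results.
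\begin{enumerate}
\item For a concave utility, possibly with kinks and affine pieces, the optimal strategy is unique. Up to a null set, the investor is out of the market exactly when discounted wealth is at its record low. The lower part of the support of terminal wealth is a nondegenerate interval (Theorem \ref{thm_concave}).
\item A non-concave utility admits an optimal strategy if and only if it equals its concave envelope on this interval (Theorem \ref{thm_criterion}).
\item The S-shaped problem with VaR level below the reference point has a second critical wealth level. An optimal strategy exists only from this level on, where losses never occur and the VaR constraint is slack. If a fair lottery is available at maturity, the problem has a solution, with unchanged value, for all wealth above the first critical level (Theorem \ref{thm_var}).
\end{enumerate}
Thus the existence results that hold with learning alone, or with trading constraints alone, fail when the two are combined. Informally, an investor who has left the market with a loss would like to gamble. She prefers to wait, since the estimated premium may become positive again, and there is no last moment at which to stop waiting.

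The proofs use a binomial recursion in which wealth and its marginal value play symmetric roles. The recursion preserves quasiconvexity of the marginal value in the observation, a discrete analogue of Sturm's principle on sign changes (see Angenent, 1988). This gives two quantities that never increase along an optimal path, and these control the passage to continuous time.

Section \ref{sec_model} sets up the model. Section \ref{sec_main} states the three theorems and derives the last two from the first. Section \ref{sec_algo} analyses the recursion and proves the first. Section \ref{sec_ex} gives examples, and Section \ref{sec_conc} lists open questions.

\section{Model and Equivalent Problem}\label{sec_model}

The market has a riskless asset with constant interest rate $r$ and a risky asset with
\[
dS(t)=\mu S(t)dt+\sigma S(t)dW(t),\qquad 0\le t\le T.
\]
Here $\sigma>0$ is constant, $W$ is a Brownian motion under $\P$, and $\mu$ is a random variable independent of $W$. The investor observes only the augmented filtration $(\F_t)$ of $S$. Let $\nu$ be the law of $\alpha=(\mu-r)/\sigma$. The process $Y(t)=W(t)+\alpha t$ also generates $(\F_t)$.

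We measure all amounts, including initial wealth, in money of time $T$. If $\pi(t)/\sigma$ is the amount held in the risky asset, wealth satisfies
\[
dX(t)=\pi(t)dY(t),\qquad X(0)=x_0.
\]
Let $\A(x_0)$ be the set of such $X$ with $\pi$ progressively measurable, $\int_0^T\pi^2dt<\infty$ a.s., $\pi\ge0$ and $X\ge0$. Wealth may reach zero. We identify a strategy with its wealth process.

Fix $p\in(0,1)$. A \emph{utility} is a nondecreasing, nonconstant, upper semicontinuous function $U:[0,\infty)\to\R$ with $U(x)\le C(1+x^p)$. It is \emph{S-shaped} if, for some $\theta>0$,
\[
U(x)=-U_2(\theta-x)\ \text{ for }x<\theta,\qquad U(x)=U_1(x-\theta)\ \text{ for }x\ge\theta,
\]
where $U_1,U_2$ are continuous, strictly increasing, strictly concave and differentiable on $(0,\infty)$, with $U_1(0)=U_2(0)=0$ and $U_1'(0+)=\infty$. For S-shaped $U$, $0<L<\theta$ and $0<\varepsilon<1$, we consider
\begin{equation}\label{problem}
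\sup_{X\in\A(x_0)}\E[U(X(T))]\quad\text{subject to}\quad \P(X(T)\ge L)\ge1-\varepsilon.
\end{equation}

\subsection{Change of measure and equivalent formulation}

As in Karatzas and Zhao (2001), there is a measure $Q$ on $\F_T$ under which $Y$ is a Brownian motion and
\[
\frac{d\P}{dQ}=F(Y(T)),\qquad F(y)=\int e^{\alpha y-\alpha^2T/2}\,\nu(d\alpha).
\]
We write $E$ for expectation under $Q$. Every $X\in\A(x_0)$ is a $Q$-supermartingale. The following assumption holds throughout.

\begin{assumption}\label{ass}
The prior satisfies $\nu((-\infty,0))>0$ and $\nu((0,\infty))>0$. Moreover, $F(y)\le Ce^{\kappa y^2}$ for some $\kappa<(1-p)/(2T)$.
\end{assumption}

The growth condition holds for every bounded prior, and for a Gaussian $\nu$ with variance less than $(1-p)/(pT)$. By H\"older's inequality it makes all values below finite. The function $F$ is strictly convex and tends to infinity at $\pm\infty$. Let $F_*=F(y_*)>0$ be its minimum.

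\subsection{Concavified utility and randomized problem}

The concave envelope $U^c$ of a utility $U$ is a continuous utility. The set $\{U<U^c\}$ is a union of bounded open intervals on which $U^c$ is affine (see Reichlin, 2013). For a concave utility $\Phi$, define
\begin{equation}\label{value}
u(t,x,y)=\sup_{X\in\A(x)}E\big[F(y+Y(T-t))\,\Phi(X(T-t))\big].
\end{equation}
Thus $u(0,x_0,0)=\sup_X\E[\Phi(X(T))]$. Let $x_\infty=\inf\{x:\Phi(x)=\sup\Phi\}\in(0,\infty]$ be the satiation level.

A \emph{randomized payoff} financed by $X\in\A(x_0)$ is a random variable $G\ge0$, depending on $\F_T$ and an independent uniform variable, with $E[G|\F_T]\le X(T)$. It describes a fair lottery bought at maturity. Jensen's inequality and two-point lotteries give
\begin{equation}\label{lottery}
\max\{\E[U(G)]:G\text{ financed by }X\}=\E[U^c(X(T))].
\end{equation}
The next lemma is a version of the familiar gamble just before maturity.

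\begin{lemma}\label{lem_relax}
For every randomized payoff $G$ and $t<T$ there are $X^t\in\A(x_0)$ and $0\le G^t\le X^t(T)$ such that the $\P$-law of $G^t$ converges to that of $G$ in total variation as $t\uparrow T$. In particular, $\sup_X\E[U(X(T))]=\sup_X\E[U^c(X(T))]$.
\end{lemma}

\begin{proof}
Let $X$ finance $G$. Using conditional quantiles, choose $G^t$ which, given $\F_t$, is a nondecreasing function of $Y(T)$ with the same conditional $Q$-law as $G$. Its price at $t$ is $E[G|\F_t]\le X(t)$, and its hedge is nonnegative. Let $X^t$ follow $X$ until $t$ and then hedge $G^t$. The $\P$-laws of $G^t$ and $G$ differ on any set by at most $2E|F(Y(T))-E[F(Y(T))|\F_t]|$, which tends to zero. The last claim follows from \eqref{lottery}, since $U$ is bounded below.
\end{proof}

\section{Main Results}\label{sec_main}

The first theorem is proved in Section \ref{sec_algo}. In it, ``a.e.'' refers to $dt\otimes d\P$.

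\begin{theorem}\label{thm_concave}
Let $\Phi$ be a concave utility and $0<x_0<x_\infty$. Then $u$ is continuous, and $u(t,\cdot,y)$ is strictly concave on $[0,x_\infty)$ for $t<T$. There is a unique optimal $X\in\A(x_0)$, and every maximizing sequence converges to it in $L^1(Q)$ at each time $t<T$. Moreover:
\begin{enumerate}
\item $\pi(t)>0$ if and only if $X(t)>\min_{s\le t}X(s)$, a.e.
\item There are constants $0\le x_-<x_+\le x_0$ such that $X(T)\ge x_-$ and the support of $X(T)$ contains $[x_-,x_+]$. Almost surely on $\{X(T)>x_+\}$, the point $X(T)$ lies in no open interval on which $\Phi$ is affine.
\item Suppose also that $\Phi$ is strictly increasing and differentiable on $(0,\infty)$. Then $u_x$ exists for $x>0$, and $u_x(t,x,\cdot)$ is quasiconvex with a largest minimizer $b(t,x)$. We have $\pi(t)>0$ if and only if $Y(t)>b(t,X(t))$, a.e. The function
\[
\hat z(x)=\min_{y\ge0}u_x(0,x,y)
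\]
is continuous and strictly decreasing to zero, and
\begin{equation}\label{endpoints}
x_-=\inf\{w>0:F_*\Phi'(w)<\hat z(x_0)\},\qquad \min_{y\in\R}u_x(0,x_+,y)=\hat z(x_0).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm_criterion}
Let $U$ be a utility, $\Phi=U^c$ and $0<x_0<x_\infty$. The supremum of $\E[U(X(T))]$ over $\A(x_0)$ is attained if and only if $U=U^c$ on $[x_-,x_+]$. The optimal strategy is then unique and is that of Theorem \ref{thm_concave}.
\end{theorem}

\begin{proof}
By Lemma \ref{lem_relax}, a strategy is optimal for $U$ exactly when it is the optimizer $X$ for $\Phi$ and $X(T)$ lies a.s.\ in the closed set $\{U=\Phi\}$. If this holds, that set contains the support of $X(T)$, hence $[x_-,x_+]$. Conversely, Theorem \ref{thm_concave}(2) shows that $X(T)$ a.s.\ avoids the part of $\{U<\Phi\}$ outside $[x_-,x_+]$.
\end{proof}

We now define the two critical levels. Let
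\[
g(x)=\sup_{X\in\A(x)}\E[\min(X(T),L)]/L.
\]
By Theorem \ref{thm_concave}, $g$ increases continuously and strictly from $0$ to $1$ on $[0,L]$. The envelope of the S-shaped utility $U$ is differentiable. It is affine on an interval $[0,\theta^*]$ with $\theta^*>\theta$, and $\{U<U^c\}=(0,\theta^*)$. With $\hat z$ computed for $\Phi=U^c$, define $\hat x_\varepsilon\in(0,L)$ and $\bar x$ by
\begin{equation}\label{critical}
g(\hat x_\varepsilon)=1-\varepsilon,\qquad \hat z(\bar x)=F_*\,U_1'(\theta^*-\theta).
\end{equation}
By \eqref{endpoints}, $x_-\ge\theta^*$ if and only if $\hat z(x_0)\le F_*U_1'(\theta^*-\theta)$. This fails at $x_0=\theta^*$, because $x_-<x_0$. Hence $\bar x$ exists, is unique and exceeds $\theta^*$, and
\begin{equation}\label{floor}
x_-\ge\theta^*\iff x_0\ge\bar x.
\end{equation}
Note that $\bar x$ depends on neither $L$ nor $\varepsilon$.

\begin{theorem}\label{thm_var}
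Let $U$ be S-shaped, $0<L<\theta$, $0<\varepsilon<1$ and $x_0>0$.
\begin{enumerate}
\item If $x_0\le\hat x_\varepsilon$, problem \eqref{problem} is infeasible.
\item If $\hat x_\varepsilon<x_0<\bar x$, it is feasible and has finite value, but has no optimal strategy.
\item If $x_0\ge\bar x$, it has a unique optimal strategy, which satisfies $X(T)\ge\theta^*$ a.s.
\item If $x_0>\hat x_\varepsilon$, the same problem over randomized payoffs has the same value and an optimal solution. The strategy financing an optimal solution is unique. It is that of Theorem \ref{thm_concave} for the envelope $U_\lambda^c$ of $U_\lambda=U+\lambda{\bf 1}_{[L,\infty)}$, for some $\lambda\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Every strategy has $\P(X(T)\ge L)\le g(x_0)$, so the problem is infeasible for $x_0<\hat x_\varepsilon$. At $x_0=\hat x_\varepsilon$, a feasible strategy would be optimal for the utility ${\bf 1}_{[L,\infty)}$. This utility is below its envelope on $(0,L)$, and $x_-<x_+<L$. This contradicts Theorem \ref{thm_criterion} and proves part 1.

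Let $x_0>\hat x_\varepsilon$, and let $J$ be the value of the randomized problem. By \eqref{lottery}, some randomized payoff $G^0$ has $\P(G^0\ge L)>1-\varepsilon$. The laws of randomized payoffs form a convex set, since a mixture is financed by the corresponding average of strategies. Mixing with $G^0$ and applying Lemma \ref{lem_relax} shows that \eqref{problem} is feasible with value $J$. Convexity and strict feasibility also give a multiplier $\lambda\ge0$ with
\[
J+\lambda(1-\varepsilon)=\sup_G\E[U_\lambda(G)]=\sup_X\E[U^c_\lambda(X(T))].
\]
Let $X^\lambda$ attain the last supremum. If $X$ finances a feasible $G$, then
\begin{equation}\label{chain}
\E[U(G)]+\lambda(1-\varepsilon)\le\E[U_\lambda(G)]\le\E[U^c_\lambda(X(T))]\le J+\lambda(1-\varepsilon).
\end{equation}
So only $X^\lambda$ can finance an optimal $G$.

Take a feasible maximizing sequence $G^j$, financed by $X^j$. By \eqref{chain} and Theorem \ref{thm_concave}, $X^j(t)\to X^\lambda(t)$ in $L^1(Q)$ for $t<T$. The $Q$-laws of $(Y,G^j)$ are tight; let $(Y,G)$ realize a limit point. For bounded continuous $f\ge0$ depending on the path of $Y$ up to $t$, Fatou's lemma gives $E[fG]\le E[fX^\lambda(t)]$. Letting $t\uparrow T$ shows that $X^\lambda$ finances $G$. The variables $F(Y(T))U(G^j)$ are uniformly integrable by H\"older's inequality, and $[L,\infty)$ is closed. Thus $G$ is feasible and optimal, which proves part 4.

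Suppose now that $X$ solves \eqref{problem}. Equality holds in \eqref{chain} with $G=X(T)$. Hence $X$ is optimal for $U_\lambda$ and $\lambda(\P(X(T)\ge L)-1+\varepsilon)=0$. Strict convexity gives $U_\lambda<U_\lambda^c$ on $(0,L)$. Since $x_-<x_+$, Theorem \ref{thm_criterion} forces $x_-\ge L$. The constraint is therefore slack and $\lambda=0$. Applying Theorem \ref{thm_criterion} again gives $x_-\ge\theta^*$, so $x_0\ge\bar x$ by \eqref{floor}. This proves part 2.

Finally, if $x_0\ge\bar x$, the optimizer for $U^c$ has $X(T)\ge\theta^*$. It is feasible and is the unique optimizer for $U$, which proves part 3.
\end{proof}

\begin{remark}\rm
The sign condition in Assumption \ref{ass} is essential. If $\nu\ne\delta_0$ is carried by $[0,\infty)$, then $F$ is strictly increasing. The terminal wealth given by the martingale method is then nondecreasing in $Y(T)$, and the ban on short selling does not bind.
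\end{remark}

\section{Binomial Algorithm}\label{sec_algo}

In this section we work under $Q$, extend $Y$ beyond $T$, and normalize $\Phi(0)=0$. The letters $C$ and $\gamma$ denote positive constants that do not depend on $n$ and may change from line to line. The arguments apply equally with $F(y+\cdot)$ and horizon $T-t$, so it suffices to start at $(t,y)=(0,0)$.

\subsection{Recursion and convergence}

Let $h=\sqrt{T/n}$, $t_k=kh^2$ and
\[
\Phi_n(x)=n\int_1^{1+1/n}\Phi(sx)\,ds+x^p/n.
\]
Then $0\le\Phi_n-\Phi\le C(1+x^p)/n$, and $\Phi_n'$ is a continuous decreasing bijection of $(0,\infty)$. Also $\liminf_n\Phi_n'(x)>0$ for $x<x_\infty$. Suppressing the dependence on $n$, set $u_n(x,y)=F(y)\Phi_n(x)$ and
\begin{equation}\label{recursion}
u_k(x,y)=\max_{0\le a\le x}\tfrac12\big[u_{k+1}(x+a,y+h)+u_{k+1}(x-a,y-h)\big].
\end{equation}
We use the Skorokhod embedding. Let $\tau_0=0$, let $\tau_{j+1}$ be the first time after $\tau_j$ at which $Y$ has moved by $h$, and put $Y_j=Y(\tau_j)$. Then $\max_{j\le n}|\tau_j-t_j|\to0$ in probability. A binomial strategy with stakes $a_j$ becomes an admissible strategy on setting $\pi=a_j/h$ on $(\tau_j,\tau_{j+1}]$.

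\begin{lemma}\label{lem_conv}
The function $u$ is continuous, and $u_k(x,y)-u(t_k,x,y)\to0$ uniformly in $k$ and locally uniformly on $[0,\infty)\times\R$. The embedded optimal binomial strategies form a maximizing sequence.
\end{lemma}

\begin{proof}
Let $t_k\to t$ and $y_n\to y$. Put $N=n-k$, $s=T-t$, $D_n=F(y_n+Y_N)$ and $D=F(y+Y(s))$. By Assumption \ref{ass} and Hoeffding's inequality, $D_n\to D$ in $L^{1/(1-p)}$. H\"older's inequality gives
\begin{equation}\label{holder}
E[D_n\Phi_n(G)]-E[D\Phi(G)]\to0
\end{equation}
uniformly over $G\ge0$ with bounded mean.

An embedded wealth process $X$ is a bounded martingale, constant after $\tau_N$. Jensen's inequality gives $E[D\Phi(X(\tau_N))]\le E[D\Phi(X(s))]$. Hence $u_k(x,y_n)\le u(t,x,y)+o(1)$.

Conversely, take $X\in\A(x)$, stopped at $s$, and let $M_j=E[X(\tau_j)|Y_1,\dots,Y_j]$. Write $M_{j+1}^\pm$ for the values after an up or down step. The supermartingale property gives $M^+_{j+1}+M^-_{j+1}\le2M_j$. Since $\pi\ge0$, the product $X(\cdot)(Y_j+h-Y(\cdot))$ is a nonnegative supermartingale on $[\tau_j,\tau_{j+1}]$, which gives $M^-_{j+1}\le M_j$. The stakes $a_j=X_j-M^-_{j+1}$ therefore define an admissible binomial wealth $X_j\ge M_j$. By Jensen's inequality, $u_k(x,y_n)\ge E[D_n\Phi_n(X(s))]$, and \eqref{holder} gives the reverse bound.

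Both bounds are uniform for bounded $x$. The concave function $u(t,\cdot,y)$ is continuous, at zero by H\"older's inequality. So $u_k(x_n,y_n)\to u(t,x,y)$ along all convergent sequences of arguments, and the claims follow.
\end{proof}

\subsection{Structure of optimal paths}

The \emph{nodes} at date $k$ are the points of $h(k+2\mathbb Z)$. Let $m_k=\partial_xu_k$. A \emph{state} at date $k$ is a triple $(x,z,y)$ with $y$ a node, $x>0$ and $z=m_k(x,y)$. We call $z$ its \emph{multiplier}. The first order condition in \eqref{recursion} has two cases.
\begin{itemize}
\item If $m_{k+1}(x,y+h)\le m_{k+1}(x,y-h)$, then $a=0$ and $z$ is the average of these two numbers.
\item Otherwise $a\in(0,x)$ and $z=m_{k+1}(x+a,y+h)=m_{k+1}(x-a,y-h)$.
\end{itemize}
In both cases,
\begin{equation}\label{between}
m_k(x,y)\ \text{ lies between }\ m_{k+1}(x,y-h)\ \text{ and }\ m_{k+1}(x,y+h).
\end{equation}
By backward induction, $m_k(\cdot,y)$ is a continuous decreasing bijection of $(0,\infty)$. Denote its inverse by $\chi_k(\cdot,y)$. The two successors of a state are
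\begin{equation}\label{step}
(x\pm a,\ z\mp c,\ y\pm h),\qquad a,c\ge0,\quad ac=0.
\end{equation}
Along an optimal path $(X_k,Z_k,Y_k)$, both $X$ and $Z$ are martingales. Rule \eqref{step} is symmetric under $(x,z,y)\mapsto(z,x,-y)$.

Let $B_k(x,z)$ be the set of nodes with $m_k(x,y)\le z$, or equivalently $\chi_k(z,y)\le x$. With minima taken over nodes, put
\[
\zeta_k(x)=\min_y m_k(x,y),\qquad\text{so that}\qquad \zeta_k^{-1}(z)=\min_y\chi_k(z,y).
\]
For a state $(x,z,y)$, put
\[
\check x=\min_{y'\le y}\chi_k(z,y')\le x,\qquad \check z=\min_{y'\ge y}m_k(x,y')\le z.
\]
Thus $\check x$ is the least wealth that an immediate fall in the price can produce at the current multiplier. Part (a) below shows that these minima exist.

\begin{lemma}\label{lem_structure}
\begin{enumerate}
\item[(a)] $B_k(x,z)$ is a finite, possibly empty, set of consecutive nodes. If it contains $y$ and $k<n$, then $B_{k+1}(x,z)$ contains $y-h$ or $y+h$. In particular, $\zeta_k\ge\zeta_{k+1}\ge F_*\Phi_n'$.
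\item[(b)] Every state has $x=\check x$ or $z=\check z$. Moreover $\check z=\zeta_k(\check x)=m_k(\check x,\beta)$ for a node $\beta$, with $\beta\le y$ if $z=\check z$ and $\beta\ge y$ if $x=\check x$.
\item[(c)] If $z>\check z$, then $a=0$ and both successors have $\check X_{k+1}=x$. If $x>\check x$, then $c=0$.
\item[(d)] $\check X_k$ and $\check Z_k$ are nonincreasing along every optimal path.
\item[(e)] $a_k$ and $c_k$ are submartingales. The inequality for $a_k$ is an equality if $c$ vanishes at the state and at both successors.
\item[(f)] Two optimal paths driven by the same walk keep their order of wealth.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) At date $n$ the claim follows from the shape of $F$. The statement about $y\pm h$, and hence finiteness, follows from \eqref{between}. Suppose $B_k(x,z)$ has nodes on both sides of $y$. Then $B_{k+1}(x,z)$ has a node $\le y-h$ and a node $\ge y+h$. By induction it contains both $y\pm h$, so $y\in B_k(x,z)$ by \eqref{between}.

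(b) Suppose $z>\check z=m_k(x,\beta)$ with $\beta>y$. For $\check z\le z'<z$, the set $B_k(x,z')$ contains $\beta$ but not $y$, so it contains no node $\le y$. Thus $m_k(x,y')\ge z$ for all $y'\le y$, which gives $\check x=x$ and $\check z=\zeta_k(x)$. The case $x>\check x$ is symmetric. In the remaining case take $\beta=y$.

(c) If $z>\check z$, then $\beta\ge y+2h$, and (a) gives a node $\beta'\ge y+h$ in $B_{k+1}(x,\check z)$. If $a>0$, then $B_{k+1}(x,z)$ would contain $y-h$ and $\beta'$ but not $y+h$. So $a=0$, and both successors have $\check Z_{k+1}\le\check z$. A successor with $Z_{k+1}>\check Z_{k+1}$ has $\check X_{k+1}=x$ by (b). Any other has $Z_{k+1}\le\check z<z$, so it is the upper one and $c>0$. Then $B_{k+1}(x,z-c)$ contains $y+h$ but not $y-h$, and (a) again gives $\check X_{k+1}=x$. The second claim follows by symmetry.

(d) We have just seen that $\check Z_{k+1}\le\check z$ if $z>\check z$. Let $z=\check z$. If $c=0$, then $\check Z_{k+1}\le Z_{k+1}=z$. If $c>0$, then $a=0$ and $\check Z_{k+1}\le m_{k+1}(x,y+h)<z$. The claim for $\check X$ is symmetric.

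(e) Let $a^\pm,c^\pm$ belong to the successors, and put $A=a^++a^--2a$ and $D=c^++c^--2c$. The paths up-down and down-up end at the same node, with wealth and multiplier differing by $(-A,D)$. Since $m_{k+2}$ is strictly decreasing in wealth, $A$ and $D$ have the same sign or both vanish. Since $ac=0$, one of them is nonnegative.

(f) Let $x'<x$ at the same node, so that $z'>z$. If $x'+a'>x+a$, then $a'>0$ and $c'=0$. If $x'-a'>x-a$, then $a>0$ and $c=0$. In either case the primed successor would have both larger wealth and larger multiplier at the same node, which is impossible.
\end{proof}

\begin{lemma}\label{lem_bounds}
Fix $0<x^*<x_\infty$, $z^*>0$ and $\eta>0$. There are $R,C,\gamma>0$ such that the following hold for all large $n$.
\begin{enumerate}
\item[(i)] $B_k(x^*,z^*)\subset(-R,R)$ for all $k$. For a state with $\check x\le x^*$ and $\check z\le z^*$, $y\le-R$ implies $z>z^*$, and $y\ge R$ implies $x>x^*$.
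\item[(ii)] Along the optimal path from such a state, $\check Z_j\ge\gamma$ and $X_n+Z_n\le CF(Y_n)^{1/(1-p)}$.
\end{enumerate}
For a state with $t_k\le T-\eta$, $|y|\le1/\eta$ and $z\le z^*$:
\begin{enumerate}
\item[(iii)] if $x-a\le x^*$, then $a+c\le Ch$;
\item[(iv)] if $\check x+\eta\le x\le x^*$, then $a\ge\gamma h$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $V=Y_n-Y_k$ and $I_n=(\Phi_n')^{-1}$. We claim that
\[
m_k(x,y)\ge\Phi_n'(x)\,E\big[F((y+V)\wedge y_*)\big],\qquad
\chi_k(z,y)\ge E\big[I_n\big(z/F((y+V)\vee y_*)\big)\big].
\]
The first bound follows by backward induction. If $a=0$, take averages. If $a>0$, use $m_k(x,y)\ge m_{k+1}(x,y-h)$ and the fact that the bound is nonincreasing in $y$. The second bound is symmetric. Since $\Phi_n'$ is bounded below at a point of $(x^*,x_\infty)$, Chebyshev's inequality now gives $R$.

For the given state, $\beta\in B_k(x^*,z^*)$. If $y\le-R<\beta$, then $x=\check x\le x^*$ by Lemma \ref{lem_structure}(b). As $y\notin B_k(x^*,z^*)$, we get $z>z^*$. The other case is symmetric.

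(ii) Lemma \ref{lem_structure} gives $\check Z_j=\zeta_j(\check X_j)\ge F_*\Phi_n'(x^*)$ and $F_*\Phi_n'(X_n)\le\check Z_n\le z^*$. Combine these with $Z_n=F(Y_n)\Phi_n'(X_n)$ and $\Phi_n'(w)\le Cw^{p-1}$ for $w\ge1$.

(iii) Both successors have $\check X\le x-a$ and $\check Z\le z$, so (ii) applies to them. By Lemma \ref{lem_structure}(e),
\[
(n-k)h(a+c)\le h\sum_{j=k}^{n-1}E[a_j+c_j]=E[(X_n-Z_n)(Y_n-y)]\le C.
\]
Since $(n-k)h^2\ge\eta$, the claim follows.

(iv) We may assume $x^*+\eta<x_\infty$. Let $\rho$ be the first date with $X_j-a_j\le\check x$, or $n-1$ if that comes first. By Lemma \ref{lem_structure}(c)--(e), $c_j=0$ for $j\le\rho$ and $a_{j\wedge\rho}$ is a martingale. Suppose $a\le\delta^2h$ with $\delta<1$. By the maximal inequalities, outside an event of probability at most $\delta+4\delta^2T/\eta^2$,
\[
a_j\le\delta h\ \text{ for }j\le\rho,\qquad |X_j-x|\le\eta/2\ \text{ for }j\le\rho+1.
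\]
In that case $\rho=n-1$ and $Z_n=z$, so $F(Y_n)\Phi_n'(x^*+\eta)\le z^*$. By the central limit theorem, this inequality fails with probability bounded away from zero. So $\delta$ cannot be small.
\end{proof}

We shall use two consequences. By (ii) and Assumption \ref{ass}, $X_j$ and $Z_j$ are bounded in $L^q$ for some $q>1$ when the starting node is bounded. Also, since $m_k\le u_k/x$, multipliers are bounded when $y$ is bounded and $x$ stays in a compact subset of $(0,\infty)$.

\subsection{Strict concavity}

\begin{proposition}\label{prop_strict}
For $t<T$, the function $u(t,\cdot,y)$ is strictly concave on $[0,x_\infty)$.
\end{proposition}

\begin{proof}
\emph{Step 1. Fix $0<x_1<x_2<x_\infty$ and a compact interval $K\subset[0,T)$ of length $|K|>0$. There is $\delta>0$ such that, for each large $n$, we have $\zeta_k(x_1)-\zeta_k(x_2)\ge\delta^2$ at all dates in some subinterval of $K$ of length $\delta$.}

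We prove two estimates for dates $k<l$ in $K$. The first is
\begin{equation}\label{drop}
\zeta_k(x_1)-\zeta_l(x_1)\ge\gamma\qquad\text{if }t_l-t_k\ge|K|/2.
\end{equation}
Use Lemma \ref{lem_bounds}(i) with $x^*=x_1$ and $z^*=1+\sup_{n,j}\zeta_j(x_1)$. Start at date $k$ with wealth $x_1$ at a node minimizing $m_k(x_1,\cdot)$; this node lies in $(-R,R)$. Then $Z_l\ge\zeta_l(\check X_l)\ge\zeta_l(x_1)$ on all paths, and $Z_l\ge\zeta_l(x_1)+1$ on $\{Y_l\le-R\}$. This event has probability bounded below, and $E[Z_l]=\zeta_k(x_1)$. This proves \eqref{drop}.

The second estimate is
\begin{equation}\label{slow}
\zeta_k(x_2)\le\zeta_l(x_1)+C(t_l-t_k)^2.
\end{equation}
Let $z=\zeta_l(x_1)=m_l(x_1,\beta)$, so $|\beta|<R$. If $\chi_l(z,y+2h)-\chi_l(z,y)$ is positive, it equals $2a$ for the state at date $l-1$ with node $y+h$ and multiplier $z$. By Lemma \ref{lem_bounds}(iii), it is at most $Ch$ as long as $\chi_l(z,y)\le x_2$ and $|y|\le R+1$. Hence there is a small $w>0$, independent of $n$, with $x_2+w<x_\infty$ and such that $B_l(x_2-w,z)$ contains all nodes in $[\beta,\beta+3w]$.

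Start at date $k$ with wealth $x_2$ at a node in $[\beta+w,\beta+2w]$. Then $Z_l\le z$ unless $X$ or $Y$ has moved by more than $w$. By Lemma \ref{lem_bounds}(iii) and Azuma's inequality, this has probability at most $4\exp(-\gamma/(t_l-t_k))$. Now \eqref{slow} follows from $\zeta_k(x_2)\le E[Z_l]$ and the $L^q$ bound on $Z_l$.

Cut $K$ into at least four intervals of equal length $\delta$. Suppose each contains a date $k_i$ with $\zeta_{k_i}(x_1)-\zeta_{k_i}(x_2)<\delta^2$. By \eqref{slow},
\[
\zeta_{k_i}(x_1)\le\zeta_{k_{i+1}}(x_1)+(4C+1)\delta^2.
\]
Summing and using \eqref{drop} gives $\gamma\le(4C+1)|K|\delta$, which is false for small $\delta$.

\medskip
\emph{Step 2. Fix $x^*<x_\infty$, $z^*$ and $\eta>0$. For large $n$, every state with $t_k\le T-\eta$, $|y|\le1/\eta$, $\eta<x\le x^*$ and $\check z+\eta\le z\le z^*$ satisfies $m_k(x-\eta,y)\ge z+\gamma$.}

It suffices to treat sequences of states along which $t_k$ and $x$ converge. We can then fix $0<x_1<x_2$ that lie in $[x-\eta,x]$ for all large $n$. Run $(X,Z)$ from the given state and $(X',Z')$ from wealth $x-\eta$, with the same walk. By Lemma \ref{lem_structure}(f), $Z'-Z$ is a nonnegative martingale. Let $\rho$ be the first date with $Z=\check Z$. If $\rho$ occurs, Lemma \ref{lem_structure}(b)--(d) give $Z_\rho=\zeta_\rho(x)$ and $Z'_\rho\ge\zeta_\rho(x-\eta)$. Hence
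\[
Z'_\rho-Z_\rho\ge\zeta_\rho(x_1)-\zeta_\rho(x_2).
\]

The date $\rho$ cannot occur while $Z>z-\eta$. By Lemma \ref{lem_bounds}(iii) and the maximal inequality, there is $d\in(0,\eta/2)$ such that, with probability at least $1/2$, we have $|Z-z|<\eta$ and $|Y-y|\le1$ throughout $[t_k,t_k+d]$. Apply Step 1 to a fixed interval $K\subset[t_k,t_k+d]$, and let $K'$ be the resulting subinterval. With probability bounded below, $\rho$ has not occurred at the first date of $K'$ and the walk exceeds $R$ at the last date of $K'$. At that last date $Z=\check Z$, by Lemma \ref{lem_bounds}(i). Thus $t_\rho\in K'$ with probability bounded below, and optional stopping proves the claim.

\medskip
\emph{Step 3.} Suppose $u(0,\cdot,0)$ is affine with slope $z$ on a neighbourhood of $[x',x]\subset(0,x_\infty)$, where $x'<x$. Run $(X,Z)$ from $x$ and $(X',Z')$ from $x'$. By Lemma \ref{lem_conv} and concavity, $Z_0,Z_0'\to z$, and $z>0$ by Lemma \ref{lem_bounds}(ii). The nonnegative martingale $Z'-Z$ therefore tends to zero uniformly in probability.

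Fix $\eta>0$, and let $\rho$ be the first date $j$ with $Z_j\ge Z_0+\eta$, $|Y_j|\ge1/\eta$ or $t_j\ge T-\eta$. Since $c_j>0$ forces $X_j=\check X_j\le x$, Lemma \ref{lem_bounds}(iii) gives $Z_\rho\le Z_0+\eta+Ch$. Hence $E|Z_\rho-Z_0|\le2(\eta+Ch)$. On $\{Z_\rho\ge Z_0+\eta\}$ we have $Z_\rho\ge\check Z_\rho+\eta$ and $X_\rho\le x$. Step 2, with any smaller number in place of $\eta$, shows that $X_\rho-X'_\rho\to0$ in probability on this event.

Now let $\eta$ tend to zero slowly enough with $n$ that this remains true and $Z_\rho,Z'_\rho\to z$ in probability. The event $\{|Y_\rho|\ge1/\eta\}$ has vanishing probability. On the remaining event, $t_\rho\to T$ and $Y_\rho\to Y(T)$. There, by Lemma \ref{lem_conv}, both $X_\rho$ and $X'_\rho$ converge in probability to the maximizer of $w\mapsto F(Y(T))\Phi(w)-zw$. This maximizer is a.s.\ unique, since $F(Y(T))$ has no atoms and $\Phi$ has at most countably many affine pieces.

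So $X_\rho-X'_\rho\to0$ in probability, and in $L^1$ by the $L^q$ bound. But its mean is $x-x'>0$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm_concave}}

\emph{Existence and uniqueness.} Since $u$ is continuous, the dynamic programming principle gives, for $X\in\A(x_0)$ and $t<T$,
\[
E[F(Y(T))\Phi(X(T))]\le E[u(t,X(t),Y(t))]\le u(0,x_0,0).
\]
Apply this to two maximizing sequences $X^j,\tilde X^j$ and to their averages. Proposition \ref{prop_strict} yields
\begin{equation}\label{cauchy}
X^j(t)\wedge x_\infty-\tilde X^j(t)\wedge x_\infty\to0\quad\text{in probability}.
\end{equation}

The embedded optimal binomial wealth processes $X^n$ are martingales bounded in $L^q$. If $x_\infty<\infty$, then $\Phi_n'(x_\infty)\to0$ while $\Phi_n'(X_n)\ge\gamma/F(Y_n)$, so $E[(X^n(t)-x_\infty)^+]\to0$. By \eqref{cauchy}, $X^n(t)$ is Cauchy in $L^{q'}$ for $1<q'<q$. By the Burkholder--Davis--Gundy inequality, the processes and their integrands converge on every $[0,t]$. The limit is a martingale $X=x_0+\int\pi\,dY$, bounded in $L^q$, with $\pi\ge0$ and $0\le X\le x_\infty$. It extends continuously to $T$.

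Young's inequality gives $u(t,x,Y(t))\le C\big(1+x+E[F(Y(T))^{1/(1-p)}|\F_t]\big)$. By uniform integrability, $E[u(t,X(t),Y(t))]=u(0,x_0,0)$ for $t<T$, and then for $t=T$. So $X$ is optimal. For any maximizing sequence, \eqref{cauchy} and $E[X^j(t)]\le x_0=E[X(t)]$ give $X^j(t)\to X(t)$ in $L^1$. This also proves uniqueness.

Let $k(t)$ be the last date with $\tau_k\le t$. We pass to a subsequence along which $\check X_0$ converges to some $x_+\le x_0$, $a_{k(t)}/h\to\pi(t)$ a.e., and
\[
(t_{k(t)},Y_{k(t)},X_{k(t)})\to(t,Y(t),X(t))\quad\text{locally uniformly on }[0,T),\text{ a.s.}
\]
Take $R$ from Lemma \ref{lem_bounds}(i), with $x^*\in(x_0,x_\infty)$ and $z^*=\sup_nZ_0$. Together with Lemma \ref{lem_structure}, it gives
\begin{equation}\label{regions}
\begin{aligned}
Y_k\le-R&\ \Longrightarrow\ a_k=0,\quad X_k=\check X_k;\\
Y_k\ge R&\ \Longrightarrow\ c_k=0,\quad Z_k=\check Z_k,\quad X_k>x^*.
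\end{aligned}
\end{equation}
So for $t<T$ we have $X(t)\le x_+$ on $\{Y(t)<-R\}$ and $X(t)\ge x^*$ on $\{Y(t)>R\}$.

Let $x_-$ be the essential infimum of $X(T)$. The martingale $X$ is absorbed at $x_-$ and at $x_\infty$. From any time before $T$, however, $Y$ can still reach both of the above regions. Hence $x_-<X(t)<x_\infty$ for $t<T$, and $x_-<x_+$.

\medskip
\emph{Part 1.} By Lemma \ref{lem_structure}(d), $\check X_k\le\min_{j\le k}X_j$. If $X(t)>\min_{s\le t}X(s)$, then $X_{k(t)}-\check X_{k(t)}$ stays bounded away from zero for large $n$, and $Z_{k(t)}=\check Z_{k(t)}\le z^*$. Lemma \ref{lem_bounds}(iv) gives $\pi(t)>0$. Conversely, apply the occupation times formula to the semimartingale $X(t)-\min_{s\le t}X(s)$. It shows that $\pi=0$ a.e.\ on the set where this process vanishes.

\medskip
\emph{Part 2.} For $t<T$ and $z>0$, the function $u(t,x,y)-zx$ has a unique maximizer in $x$. So $\chi_k$ converges locally uniformly to a continuous function of $(t,z,y)$. For $l\ge j$, the minimum defining $\zeta_l^{-1}(\check Z_j)$ is attained in $(-R,R)$, and $\check Z_j\in[\gamma,z^*]$. Hence, given $t<T$ and $\delta>0$, there is $s\in(0,T-t)$ such that, for large $n$ and on all paths,
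\begin{equation}\label{modulus}
\check X_l=\zeta_l^{-1}(\check Z_l)\ge\zeta_l^{-1}(\check Z_j)\ge\check X_j-\delta
\qquad\text{if }t_j\le t\text{ and }t_j\le t_l\le t_j+s.
\end{equation}

Let $x_-<w<x_+$, and choose $t<T$ with $Q(X(t)<w)>0$. Let $\rho$ be the first date with $\check X_\rho\le w$. For large $n$, we have $\rho\ge1$, and $Q(t_\rho\le t)$ is bounded below. Consider the event that $t_\rho\le t$ and the walk stays below $-R$ from time $t_\rho+s/2$ on. By the Markov property and Donsker's theorem, its probability is at least some $\gamma>0$. On this event, \eqref{modulus} with $j=\rho-1$ and \eqref{regions} show that wealth stays in $[w-\delta,w]$ from time $t+s$ on. Thus $Q(X(t')\in[w-\delta,w])\ge\gamma$ for $t+s<t'<T$, and hence for $t'=T$. Since $\delta$ is arbitrary, $w$ belongs to the support of $X(T)$.

Next let $\Phi$ be affine with slope $\ell$ on an open interval $O$. Since $X\le x_\infty$, we may assume $\ell>0$. For rational $t<T$, consider the event that $X(T)\in O$ and $X>x_+$ on $[t,T]$. On this event, for each $s\in(t,T)$, Lemma \ref{lem_structure}(c) gives $Z_{k(s)}=Z_{k(t)}$ for large $n$. So the $\F_t$-measurable variable $\bar Z=\limsup_nZ_{k(t)}$ is a supergradient of $u(s,\cdot,Y(s))$ at $X(s)$. Letting $s\uparrow T$ gives $\bar Z=\ell F(Y(T))$. The conditional law of $F(Y(T))$ given $\F_t$ has no atoms, so the event is null. A countable union over $t$ and maximal intervals $O$ completes part 2.

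\medskip
\emph{Part 3.} Let $X'$ attain the supremum in \eqref{value}. The function $v\mapsto E[F(y+Y(T-t))\Phi(vX'(T-t))]$ is differentiable and touches the concave function $v\mapsto u(t,vx,y)$ from below at $v=1$. Hence $m=u_x$ exists. By Lemma \ref{lem_conv} and concavity, $m$ is continuous on $[0,T]\times(0,\infty)\times\R$ and is the locally uniform limit of $m_k$.

By Lemmas \ref{lem_structure}(a) and \ref{lem_bounds}(i), $m(t,x,\cdot)$ is quasiconvex and tends to infinity at $\pm\infty$, locally uniformly in $(t,x)$. So $b$ is well defined, $\hat z$ and $\zeta(t,x)=\min_ym(t,x,y)$ are continuous, and $\zeta_k$ converges locally uniformly to $\zeta$. Proposition \ref{prop_strict} and $m\le u/x$ show that $\hat z$ decreases strictly to zero.

Suppose $Y(t)>b=b(t,X(t))$. Then $m(t,X(t)-\eta,b)<m(t,X(t),Y(t))$ for some $\eta>0$. So $\check X_{k(t)}\le X(t)-\eta$ for large $n$, and $\pi(t)>0$ as in part 1. Conversely, suppose $\pi(t)>0$. By part 1, $\check X_{k(t)}\le X(t)-\eta$ for some $\eta\in(0,X(t))$ and all large $n$. A limit point $\beta\le Y(t)$ of the nodes in Lemma \ref{lem_structure}(b) satisfies
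\[
m(t,X(t),\beta)<m(t,X(t)-\eta,\beta)\le m(t,X(t),Y(t)).
\]
Quasiconvexity then gives $Y(t)>b$.

It remains to prove \eqref{endpoints}. Passing to the limit in $\check Z_0=\zeta_0(\check X_0)$ gives $\hat z(x_0)=\zeta(0,x_+)$. If $w>x_-$, then $Q(X(t)<w)>0$ for some $t<T$. From $\check Z_0\ge\zeta_k(\check X_k)$ and \eqref{drop},
\[
\hat z(x_0)\ge\zeta(t,w)>\zeta(T,w)=F_*\Phi'(w).
\]
Conversely, let $F_*\Phi'(w)<\hat z(x_0)$. Choose $0<s<t<T$ with $\zeta(t,w)<\zeta(s,x_+)$. With positive probability, $Y>R$ on $[s,t]$ and $Y(T)<-R$. On this event, \eqref{regions} gives, for large $n$,
\[
\zeta_{k(t)}(\check X_{k(t)})=\check Z_{k(t)}=\check Z_{k(s)}\ge\zeta_{k(s)}(\check X_0)>\zeta_{k(t)}(w).
\]
So $\check X_{k(t)}<w$, and \eqref{regions} then gives $X(T)\le w$. Hence $x_-\le w$, which completes the proof. \qed

\section{Examples}\label{sec_ex}

\subsection{Two-point prior}
The numerical example of Zhu, Davey and Zheng (2025) has $T=1$, $r=0.05$, $L=0.9$, $\theta=1.5$ and initial capital $1$, with drift estimates ranging over $[0.03,0.1]$. The two possible drifts therefore lie on opposite sides of $r$. In our units $x_0=e^{0.05}$, so
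\[
\hat x_\varepsilon<L<x_0<\theta<\bar x.
\]
If short selling is prohibited, this problem is feasible for every $\varepsilon\in(0,1)$ and has an optimal strategy for none.

\subsection{Goals and options}
Let $0<x_0<x_\infty$. By Theorem \ref{thm_criterion}, there is no optimal strategy if $U<U^c$ on $(0,x_0)$. This covers the probability of reaching a goal above $x_0$, which Karatzas (1997) maximizes when short selling is allowed. It also covers a manager paid by a call option with strike at least $x_0$. In contrast, an optimal strategy exists if $U=U^c$ on $[0,x_0]$, whatever the shape of $U$ above $x_0$.

\subsection{Logarithmic and negative power utilities}
Let $\Phi$ be one of these functions, so that $\Phi(0+)=-\infty$. Replace it on $[0,\delta]$ by its tangent at $\delta$. For the modified utility,
\[
\hat z(x_0)\le2\big(u(0,x_0,0)-\Phi(x_0/2)\big)/x_0.
\]
This bound stays finite as $\delta\downarrow0$, while $\Phi'(\delta)\to\infty$. By \eqref{endpoints}, $x_-\ge\delta$ for small $\delta$, so the original and modified problems have the same optimizer. Theorem \ref{thm_concave}(1) therefore holds for these utilities too.

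\section{Conclusions}\label{sec_conc}

With one risky asset and under Assumption \ref{ass}, a Bayesian investor who cannot sell short stays out of the market only at record lows of discounted wealth. The wealth levels at which she may finish after leaving fill an interval, and this interval decides whether a non-concave problem has an optimal strategy. For S-shaped utility with a VaR constraint, it leads to the two critical levels in \eqref{critical}.

We have no closed form for the boundary $b$ and no rate of convergence for the recursion \eqref{recursion}. The proofs also rely on the likelihood being a function of the terminal value of a single observation process. The cases of several risky assets and of a drift that changes over time remain open.

\begin{thebibliography}{99}

\bibitem{ang} Angenent, S. (1988). The zero set of a solution of a parabolic equation. Journal f\"ur die reine und angewandte Mathematik, 390, 79--96.

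\bibitem{bs01} Basak, S., Shapiro, A. (2001). Value-at-risk-based risk management: optimal policies and asset prices. Review of Financial Studies, 14, 371--405.

\bibitem{bs14} Bichuch, M., Sturm, S. (2014). Portfolio optimization under convex incentive schemes. Finance and Stochastics, 18, 873--915.

\bibitem{bcmz} Borgonovo, E., Chen, A., Marinacci, M., Zhu, S. (2026). Nonconcave portfolio choice under smooth ambiguity. arXiv:2603.08552.

\bibitem{car} Carpenter, J. N. (2000). Does option compensation increase managerial risk appetite? Journal of Finance, 55, 2311--2331.

\bibitem{ck} Cvitani\'c, J., Karatzas, I. (1992). Convex duality in constrained portfolio optimization. Annals of Applied Probability, 2, 767--818.

\bibitem{dai} Dai, M., Kou, S., Qian, S., Wan, X. (2022). Nonconcave utility maximization with portfolio bounds. Management Science, 68, 8368--8385.

\bibitem{dz} Dong, Y., Zheng, H. (2020). Optimal investment with S-shaped utility and trading and Value at Risk constraints: An application to defined contribution pension plan. European Journal of Operational Research, 281, 341--356.

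\bibitem{kt} Kahneman, D., Tversky, A. (1979). Prospect theory: An analysis of decision under risk. Econometrica, 47, 263--291.

\bibitem{k97} Karatzas, I. (1997). Adaptive control of a diffusion to a goal and a parabolic Monge--Amp\`ere-type equation. Asian Journal of Mathematics, 1, 295--313.

\bibitem{kz} Karatzas, I., Zhao, X. (2001). Bayesian adaptive portfolio optimization. In Option Pricing, Interest Rates and Risk Management, Cambridge University Press, 632--669.

\bibitem{rei} Reichlin, C. (2013). Utility maximization with a given pricing measure when the utility is not necessarily concave. Mathematics and Financial Economics, 7, 531--556.

\bibitem{sass} Sass, J. (2007). Utility maximization with convex constraints and partial information. Acta Applicandae Mathematicae, 97, 221--238.

\bibitem{zdz} Zhu, D., Davey, A., Zheng, H. (2025). S-shaped utility maximization with VaR constraint and partial information. arXiv:2506.10103.

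\bibitem{zz} Zhu, D., Zheng, H. (2022). Effective approximation methods for constrained utility maximization with drift uncertainty. Journal of Optimization Theory and Applications, 194, 191--219.

\end{thebibliography}
\end{document}
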